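# When short chains beat the long chain: tight bounds for expected sales under worst-case disruptions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Without disruptions, the long chain maximizes expected sales among 2-flexibility designs under exchangeable demand. We determine how much of this optimality survives when up to $\alpha$ arcs and $\gamma$ plants fail in the worst way for the realized demand. We consider balanced systems with unit plant capacities and non-binding arc capacities. One arc disruption can make the long chain the worst 2-flexibility design. However, for every $Q\ge2$ and every exchangeable demand, no $Q$-short chain beats the $Q$-long chain by more than $C\sqrt{Q(\alpha+\gamma)}$. The constant $C$ is absolute, so the bound does not depend on the system size. Whenever $\alpha+\gamma$ exceeds a sufficiently large constant multiple of $Q$, we construct i.i.d. demands that attain this bound up to a constant factor. With arc disruptions alone, the largest advantage of a short chain has order $\min\{\alpha,\sqrt{Q\alpha}\}$ for all $\alpha\ge1$ and $Q\ge2$.

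**KEYWORDS** Process flexibility; long chain; disruptions; exchangeable demand; network interdiction

## 1. Introduction

A firm that can equip each plant for only a few products must decide how to connect plants to products. Since Jordan and Graves (1995), the standard advice has been to build one long chain instead of several short ones. Simchi-Levi and Wei (2012) justified this advice for expected sales. Mehmanchi, Bidkhori and Prokopyev (2020) justified it for the 2-long chain when demand and supply disruptions are both adversarial.

Firms often have a demand distribution but no reliable probabilities for disruptions. Mehmanchi *et al.* (2020, Section 4.3) introduced a measure suited to this situation: the expectation, over demand, of the sales that remain after the worst disruption. They left its analysis open. In particular, they asked whether two of their worst-case comparisons carry over:

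- With plant disruptions alone, the $Q$-long chain is at least as good as every $Q$-short chain.
- With at least $(Q-1)^2$ arc disruptions, the two perform equally.

Their simulations with truncated normal demand were broadly consistent with both statements. We show that both fail in general, and we determine the order of the largest possible advantage of a short chain.

### 1.1. Results and contributions

Consider balanced systems with unit plant capacities and non-binding arc capacities. Let $G_Q(\alpha,\gamma)$ be the supremum of the amount by which a $Q$-short chain beats the $Q$-long chain under this measure. The supremum ranges over all system sizes and all exchangeable demands. Our main result is that there are absolute constants $c,C,C_0>0$ such that

$$
c\sqrt{Q(\alpha+\gamma)}\le G_Q(\alpha,\gamma)\le C\sqrt{Q(\alpha+\gamma)}
\qquad\text{for } Q\ge2,\ \alpha+\gamma\ge C_0Q .
$$

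In Section 3, we approximate the measure by an index built from ordinary maximum flows with reduced capacities. The error depends only on the number of disruptions and on a width parameter of the design.

In Section 4, we show that the long chain has the largest index among $Q$-chains, up to an additive $2(Q-1)$. This yields the upper bound, which holds for all $\alpha$ and $\gamma$ (Theorem 1).

In Section 5, we prove the lower bound using i.i.d. two-point demands (Theorem 2). We also show that one arc disruption can put the long chain last among 2-flexibility designs (Proposition 2). Finally, we determine the order of $G_Q(\alpha,0)$ for every $\alpha\ge1$ (Corollary 1).

### 1.2. Literature review

The closest results are those of Simchi-Levi and Wei (2012) and Mehmanchi *et al.* (2020). In our notation, the former proves $G_2(0,0)=0$. The latter extends the worst-case theory of Simchi-Levi and Wei (2015) to disruptions.

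Désir *et al.* (2016) found disconnected designs with $2n$ arcs that beat the long chain in expected sales. Those designs are necessarily irregular, whereas ours have the same degrees as the long chain. Li *et al.* (2026) prove that random regular designs are asymptotically optimally sparse, in a model without adversarial disruptions.

Lim *et al.* (2011) compare the fragility of long and short chains by approximation and simulation. Rujeerapaiboon *et al.* (2023) and Chen *et al.* (2025) also study the resilience of the long chain. The latter obtain distribution-free guarantees under random supply disruptions. To our knowledge, no earlier work compares chains analytically under the measure considered here.

Several of our tools are established. Lagrangian relaxation of interdiction leads to truncated capacities; see Burch *et al.* (2003) and Cong and Tian (2026). We also use the splitting theorem of Stromquist and Woodall (1985), the rearrangement inequality of Lorentz (1953), and a correlation inequality for permutations due to Carlen *et al.* (2006) and Barthe *et al.* (2011). Comparing a graph with its covers through submodularity is related to the work of Ruozzi (2012).

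## 2. Definitions

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute unless indicated otherwise. We write $x^+=\max\{x,0\}$.

### 2.1. Designs, chains and width

A design is a set of arcs $\mathcal D\subseteq A\times B$ without isolated vertices. The plants $A$ and the products $B$ are each indexed by $[n]=\{1,\dots,n\}$. We write $\mathcal N(\cdot)$ for neighborhoods. A $Q$-flexibility design is one in which every vertex has degree $Q$.

For $m\ge Q\ge2$, the long chain $\mathcal{LC}_Q(m)$ joins plant $i$ to products $i,\dots,i+Q-1$ modulo $m$. We abbreviate $\mathcal{LC}_Q(n)$ to $\mathcal{LC}_Q$. A short chain $\mathcal{SC}_Q$ is a disjoint union of at least two long chains whose sizes sum to $n$. When $Q$ divides $n$, we write $\mathcal{SC}_Q^\circ$ for the short chain whose components all have size $Q$.

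For a product $j$, let $W_j$ be the set of plants that have a neighbor of index at most $j$ and a neighbor of index at least $j$. The *width* of the design is $w=\max_j|W_j|$. Every product has degree at most $w$.

If components are numbered consecutively, every $Q$-long or $Q$-short chain has $w\le2Q-1$. Indeed, a plant in $W_j$ is either adjacent to $j$ or one of the $Q-1$ plants that wrap around the component of $j$.

### 2.2. Demand and disruptions

**Assumption 1.** *Every plant has capacity one, and every arc has capacity at least one.*

Let $P(\mathbf d,\mathcal D)$ be the maximum sales, that is, the maximum flow, under demand $\mathbf d\in\mathbb R_+^n$. Fix integers $\alpha,\gamma\ge0$, and put

$$\mathbf b=(\alpha,\gamma),\qquad \beta=\alpha+\gamma .$$

Let $V(\mathbf d,\mathcal D)$ be the smallest maximum sales obtainable by deleting at most $\alpha$ arcs and at most $\gamma$ plants. The measure in equation (18) of Mehmanchi *et al.* (2020) is

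$$E_{\alpha,\gamma}(\xi,\mathcal D)=\mathbb E_{\mathbf d\sim\xi}\,V(\mathbf d,\mathcal D).$$

A distribution $\xi$ on $\mathbb R^n_+$ is *exchangeable* if it is invariant under permutations of the products. Define

$$G_Q(\alpha,\gamma)=\sup\big\{E_{\alpha,\gamma}(\xi,\mathcal{SC}_Q)-E_{\alpha,\gamma}(\xi,\mathcal{LC}_Q)\big\},$$

where the supremum is over $n\ge2Q$, all short chains of size $n$, and all exchangeable $\xi$.

We call $\mathbf d$ a *shuffle* of a fixed vector $\mathbf v$ if $d_j=v_{\sigma(j)}$ for a uniformly random permutation $\sigma$. Every exchangeable distribution is a mixture of shuffles.

## 3. Expected performance and the capped sales index

For $\theta=(\lambda,\mu)\in[0,1]^2$, let $F_\theta(\mathbf d,\mathcal D)$ be the maximum sales without disruptions when arcs have capacity $\lambda$ and plants have capacity $\mu$. This quantity is nondecreasing in $\theta$. By the max-flow min-cut theorem,

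$$
F_\theta(\mathbf d,\mathcal D)=\min_{T\subseteq B}\Big\{\sum_{j\notin T}d_j+\sum_{i\in A}\min\{\mu,\lambda|\mathcal N(i)\cap T|\}\Big\}. \tag{1}
$$

For a shuffle $\mathbf d$ of $\mathbf v$, define the *capped sales index*

$$\Phi(\mathbf v,\mathcal D)=\max_{\theta\in[0,1]^2}\{\mathbb E F_\theta(\mathbf d,\mathcal D)-\theta\cdot\mathbf b\}.$$

We show that $\Phi$ approximates $\mathbb EV$. Section 3.1 treats a fixed demand vector. Sections 3.2 and 3.3 bound the error from exchanging the maximum and the expectation. We omit arguments when they are clear.

### 3.1. A fixed demand vector

**Lemma 1.** *For every design of width $w$ and every demand vector,*

$$0\le V-\max_{\theta\in[0,1]^2}\{F_\theta-\theta\cdot\mathbf b\}\le24w .$$

*Proof.* A *cover* is a tuple $x=(S,U,\Gamma,H)$, with $S\subseteq B$, $U,\Gamma\subseteq A$ and $H\subseteq\mathcal D$, such that every arc outside $H$ has an endpoint in $S\cup U\cup\Gamma$. Put

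$$\operatorname{cost}(x)=\sum_{j\in S}d_j+|U|,\qquad \operatorname{use}(x)=(|H|,|\Gamma|).$$

The max-flow min-cut theorem gives $V=\min\{\operatorname{cost}(x):\operatorname{use}(x)\le\mathbf b\}$. For $\theta\ge0$, it also gives

$$\min_x\{\operatorname{cost}(x)+\theta\cdot\operatorname{use}(x)\}=F_{(\min\{\lambda,1\},\min\{\mu,1\})}.$$

By linear programming duality, the maximum in the lemma is therefore the least expected cost of a random cover whose expected use is at most $\mathbf b$. This proves the first inequality.

A basic optimal solution of this linear program mixes at most three covers. The second inequality thus follows from two applications of the following claim.

*Claim.* For covers $x,x'$ and $p\in[0,1]$, some cover $y$ satisfies

$$
\begin{aligned}
\operatorname{use}(y)&\le p\operatorname{use}(x)+(1-p)\operatorname{use}(x'),\\
\operatorname{cost}(y)&\le p\operatorname{cost}(x)+(1-p)\operatorname{cost}(x')+12w.
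\end{aligned}
$$

To prove the claim, let product $j$ *own* itself, its incident arcs, and the plants whose lowest-indexed neighbor is $j$. Each of $x,x'$ has one cost and two use coordinates. Spread the part of each that is owned by $j$ uniformly over the cell $(j-1,j)$. This defines six nonatomic measures on $[0,n]$.

Stromquist and Woodall (1985) proved that, for $k$ finite nonatomic measures on an interval, some union of at most $k$ intervals carries exactly a fraction $p$ of each measure. Let $K$ be such a set for our six measures. For each endpoint of $K$, mark one product whose closed cell contains that endpoint. At most 12 products are marked. The cells of a run of consecutive unmarked products lie all inside $K$ or all outside $K$.

Construct $y$ as follows. For an unmarked product whose cell is inside $K$, copy the elements it owns from $x$. For any other unmarked product, copy them from $x'$. Finally, add $W_j$ to $U$ for every marked $j$. The required bounds on cost and use follow.

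It remains to check that $y$ is a cover. Suppose that a plant belongs to no $W_j$ with $j$ marked. All its neighbors then lie in one run of unmarked products. The plant, its arcs and its neighbors were therefore copied from the same cover, so its arcs are covered. □

### 3.2. A lower-tail inequality

A bounded-differences argument would give fluctuations that grow with $n$. We instead need a bound in terms of the mean. We start with a known inequality (Barthe *et al.*, 2011, Section 4.2.2; Carlen *et al.*, 2006, for singletons) and recall its proof.

**Lemma 2.** *Let $\sigma$ be a uniform permutation of $[n]$. Suppose that $f_1,\dots,f_r\ge0$ depend on the restrictions of $\sigma$ to pairwise disjoint sets of positions. Then*

$$\mathbb E\prod_k f_k\le\prod_k(\mathbb Ef_k^2)^{1/2}.$$

*Proof.* By continuity, assume that $f_k>0$. Define

$$Lg(\sigma)=\sum_\tau\big(g(\sigma\tau)-g(\sigma)\big)=\sum_\tau\big(g(\tau\sigma)-g(\sigma)\big),$$

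where $\tau$ ranges over all transpositions. The second expression shows that $g_k=e^{tL}f_k^2$ depends on the same positions as $f_k$.

Put $u=\prod_k\sqrt{g_k}$ and $\rho_k=\sqrt{g_k(\sigma\tau)/g_k(\sigma)}$. For each $\tau$, at most two of the $\rho_k$ differ from one. Hence

$$
\frac{d}{dt}\mathbb Eu=\sum_\tau\mathbb E\Big[u\sum_k\frac{\rho_k^2-1}{2}\Big]\ge\sum_\tau\mathbb E\Big[u\Big(\prod_k\rho_k-1\Big)\Big]=0 .
$$

Comparing $t=0$ with $t\to\infty$ proves the result. □

**Lemma 3.** *For each interval $I\subseteq[n]$, let $X(I)\ge0$ be a function of $(d_j)_{j\in I}$, with $X(\emptyset)=0$. Suppose that, for every demand vector, every $j$, and all disjoint adjacent intervals $I,J$,*

$$X(\{j\})\le1,\qquad |X(I\cup J)-X(I)-X(J)|\le1. \tag{2}$$

*If $\mathbf d$ is a shuffle and $m=\mathbb EX([n])$, then*

$$\Pr\{m-X([n])\ge t\sqrt{m+1}\}\le e^{-ct^2}\qquad\text{for all }t\ge0 .$$

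*Proof.* **Step 1: partition into blocks.** Scan $[n]$ from left to right. End the current block $J$ as soon as $\mathbb EX(J)\ge2$, or $|J|=\max\{1,\lfloor n/4\rfloor\}$, or position $n$ is reached. This partition is deterministic.

By (2), every block has mean at most four. At most seven blocks have mean below two. If there are $r$ blocks, then (2) gives $m\ge2(r-7)-(r-1)$. Thus $r\le m+13$.

**Step 2: every block satisfies $\mathbb EX(J)^2\le C$.** This is immediate for singletons, so assume that $4|J|\le n$. Let $X^*$ be the maximum of $X(I)$ over intervals $I\subseteq J$, and put $q(t)=\Pr\{X^*>t\}$. Nonnegativity and (2) give $X^*\le X(J)+2$. By Markov's inequality, $q(12)\le1/2$.

We use a stopping-time argument of Hoffmann-Jørgensen type to show that

$$q(4t+11)\le q(t)^2\qquad(t\ge0). \tag{3}$$

Scan $J$, closing a segment and starting a new one as soon as the current segment has $X>t$. Every closed segment has $X\le t+2$. If at most three segments close, then $X(J)\le3(t+2)+t+3$, and so $X^*\le4t+11$. It therefore suffices to bound the probability that four segments close.

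Choose four disjoint intervals $J_1,\dots,J_4$ of length $|J|$, and identify each with $J$ in order. Generate a sequence on $J$ by reading from $J_1$ until the first segment closes. Continue at the next corresponding position of $J_2$ until the second closes, and so on, staying in $J_4$ once it is reached.

No position is read twice, and each position is determined by the earlier readings. The generated sequence thus has the law of $(d_j)_{j\in J}$. If four segments close, then $X^*>t$ when evaluated on each of the four copies. Lemma 2 bounds the probability of this event by $q(t)^{4/2}$, which proves (3).

Iteration gives $q(12\cdot5^k)\le2^{-2^k}$ for all $k\ge0$. Hence $\mathbb E(X^*)^2\le C$.

**Step 3: merge the blocks.** Merge neighboring blocks in pairs, and repeat until one block remains. Round $h\ge1$ has at most $r2^{1-h}$ merges. Each merge contributes a correction $X(I\cup J)-X(I)-X(J)\in[-1,1]$. We can therefore write

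$$X([n])-m=\sum_{h\ge0}Z_h,$$

where $Z_0$ is the centered sum over the original blocks and $Z_h$ is the centered sum of the corrections in round $h$.

For $s\ge0$, every summand $Y$ satisfies $\mathbb Ee^{-s(Y-\mathbb EY)}\le e^{Cs^2}$. For corrections this is Hoeffding's lemma. For blocks it follows from Step 2 and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

The summands of each $Z_h$ depend on disjoint positions. Lemma 2 thus gives $\mathbb Ee^{-sZ_h}\le e^{a_h^2s^2}$, with $a_h=C\sqrt{r2^{-h}}$. Put $a=\sum_ha_h\le C\sqrt r$. Hölder's inequality with exponents $a/a_h$ yields

$$\mathbb Ee^{-s(X([n])-m)}\le e^{a^2s^2}\le e^{C(m+1)s^2}.$$

The Chernoff bound completes the proof. □

### 3.3. Approximation of the expected performance

**Proposition 1.** *If $\mathcal D$ has width $w$ and $\mathbf d$ is a shuffle of $\mathbf v$, then*

$$\Phi(\mathbf v,\mathcal D)\le\mathbb EV(\mathbf d,\mathcal D)\le\Phi(\mathbf v,\mathcal D)+C\sqrt{w(w+\beta)} .$$

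*Proof.* The first inequality follows from Lemma 1. For the second, we bound increments of $F_\theta$ and combine them over dyadic grids.

Let $\mathbf d_I$ agree with $\mathbf d$ on $I$ and vanish elsewhere. Disjoint adjacent intervals $I,J$ share at most $w$ plants, so

$$0\le F_\theta(\mathbf d_I)+F_\theta(\mathbf d_J)-F_\theta(\mathbf d_{I\cup J})\le w .$$

The left inequality follows by restricting a flow. The right follows by adding two flows and discarding the second at the shared plants. Consequently, for $\theta\le\theta'$, Lemma 3 applies to

$$X(I)=\big(F_{\theta'}(\mathbf d_I)-F_\theta(\mathbf d_I)\big)/w .$$

Let $\mathcal G_k=\{2^{-k},2\cdot2^{-k},\dots,1\}^2$. Write $\theta^{(k)}$ for the least point of $\mathcal G_k$ that dominates $\theta$. These roundings are nested, and $\theta^{(0)}=(1,1)$. For $k\ge1$ and $\eta\in\mathcal G_k$, put

$$
D_{k,\eta}=F_{\eta^{(k-1)}}-F_\eta,\qquad m_{k,\eta}=\mathbb ED_{k,\eta},\qquad
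R_k=\max_{\eta\in\mathcal G_k}\frac{(m_{k,\eta}-D_{k,\eta})^+}{\sqrt{w(m_{k,\eta}+w)}} .
$$

Lemma 3 and a union bound over $4^k$ points give $\mathbb ER_k^2\le Ck$.

Set $K=\lceil\log_2(1+\beta/w)\rceil$. Rounding $\theta$ up to $\mathcal G_K$ decreases $F_\theta-\theta\cdot\mathbf b$ by at most $2^{-K}\beta\le w$. Hence Lemma 1 gives

$$V\le\max_{\theta\in\mathcal G_K}\{F_\theta-\theta\cdot\mathbf b\}+25w. \tag{4}$$

Write $f(\theta)=\mathbb EF_\theta$. Fix $\theta\in\mathcal G_K$, and let $\Delta=\Phi-f(\theta)+\theta\cdot\mathbf b\ge0$. The definition of $\Phi$ controls every increment leading to $\theta$:

$$
m_{k,\theta^{(k)}}\le f(\theta^{(k-1)})-f(\theta)\le\Delta+(\theta^{(k-1)}-\theta)\cdot\mathbf b\le\Delta+2^{1-k}\beta .
$$

Let $Z=F_{(1,1)}-f(1,1)$, which has mean zero. Telescoping gives

$$
\begin{aligned}
F_\theta-\theta\cdot\mathbf b
&=\Phi+Z-\Delta+\sum_{k=1}^K\big(m_{k,\theta^{(k)}}-D_{k,\theta^{(k)}}\big)\\
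&\le\Phi+Z-\Delta+\sqrt{w\Delta}\sum_{k=1}^KR_k+\sum_{k=1}^KR_k\big(\sqrt{2^{1-k}w\beta}+w\big)\\
&\le\Phi+Z+\frac w4\Big(\sum_{k=1}^KR_k\Big)^2+\sum_{k=1}^KR_k\big(\sqrt{2^{1-k}w\beta}+w\big).
\end{aligned}
$$

The last expression does not depend on $\theta$. Its expectation is at most $\Phi+CwK^3+C\sqrt{w\beta}$. Since $K^3\le C\sqrt{1+\beta/w}$, the result follows from (4). □

## 4. Near-optimality of the long chain

We first compare the indices of long and short chains.

**Lemma 4.** *For every shuffle, every $\theta\in[0,1]^2$ and every $Q$-short chain,*

$$\mathbb EF_\theta(\mathbf d,\mathcal{SC}_Q)\le\mathbb EF_\theta(\mathbf d,\mathcal{LC}_Q)+2(Q-1).$$

*Proof.* For $Q\le m\le n$, put

$$\varphi_m=\frac1m\mathbb EF_\theta\big((d_1,\dots,d_m),\mathcal{LC}_Q(m)\big).$$

We prove that

$$\varphi_{km}\ge\varphi_m\quad\text{whenever }km\le n, \tag{5}$$

$$\varphi_n\ge\varphi_m-\frac{Q-1}{m}. \tag{6}$$

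For (5), note that $F_\theta$ is submodular in $\mathbf d$. To see this, let $T,T'$ attain (1) for $\mathbf d,\mathbf d'$. Use $T\cup T'$ for their coordinatewise maximum and $T\cap T'$ for their coordinatewise minimum. The sum of the demand terms does not increase. Neither does the sum of the plant terms, since each plant term is a submodular set function.

The inequality of Lorentz (1953; see also Tchen, 1980) states that, for submodular $g$ and identically distributed, finitely supported $Y_1,\dots,Y_k$,

$$\mathbb Eg(Y_1,\dots,Y_k)\ge\mathbb Eg(Y_1,\dots,Y_1).$$

Partition $[km]$ into residue classes modulo $m$, and condition on the set of labels that $\sigma$ assigns to each class. The classes are then independent, and the entries within each class are identically distributed.

Apply Lorentz's inequality to one class at a time. It shows that replacing $(d_1,\dots,d_{km})$ by $k$ repetitions of $(d_1,\dots,d_m)$ cannot increase the expected value of $F_\theta$. For this periodic demand, repeating an optimal flow of $\mathcal{LC}_Q(m)$ gives a feasible flow of $\mathcal{LC}_Q(km)$. This proves (5).

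For (6), delete the $Q-1$ wrapping plants of $\mathcal{LC}_Q(m)$, losing at most $Q-1$ units. What remains embeds in $\mathcal{LC}_Q(n)$ on $m$ consecutive products. Each vertex and each arc belongs to at most $m$ of the $n$ rotations of this embedding. The sum of their optimal flows, divided by $m$, is therefore feasible. By exchangeability,

$$n\varphi_n\ge\frac nm\big(m\varphi_m-(Q-1)\big),$$

which is (6).

Finally, take $k=\lfloor n/m\rfloor$, so that $km\ge n/2$. Applying (6) to $km$ and then (5) gives $\varphi_m\le\varphi_n+2(Q-1)/n$. Multiply by $m$ and sum over the components of the short chain. □

For small budgets we use an exact comparison without disruptions. Simchi-Levi and Wei (2012) proved that $\mathcal{LC}_2$ maximizes $\mathbb EP$ among 2-flexibility designs under exchangeable demand. A change of variables extends the comparison with short chains to every degree.

**Lemma 5.** *Under exchangeable demand, $\mathbb EP(\mathbf d,\mathcal{SC}_Q)\le\mathbb EP(\mathbf d,\mathcal{LC}_Q)$.*

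*Proof.* The lost sales of one component equal $\max_T\{\sum_{j\in T}d_j-|\mathcal N(T)|\}$. Let $r(T)$ count the maximal cyclic runs of $T$, with $r(T)=0$ for the empty and full sets. Then

$$|\mathcal N(T)|\le|T|+(Q-1)r(T),$$

with equality if every gap between runs has length at least $Q-1$. Filling a shorter gap leaves $\mathcal N(T)$ unchanged and cannot reduce the demand in $T$. The lost sales therefore equal

$$\max_T\Big\{\sum_{j\in T}(d_j-1)-(Q-1)r(T)\Big\}.$$

This is $Q-1$ times the lost sales of a 2-chain of the same size under the demand $d'_j=1+(d_j-1)/(Q-1)$. Since $\mathbf d'$ is nonnegative and exchangeable, the theorem of Simchi-Levi and Wei applies. □

**Theorem 1.** *Under Assumption 1, for all $Q\ge2$ and $\alpha,\gamma\ge0$,*

$$G_Q(\alpha,\gamma)\le\min\big\{\alpha+\gamma,\ C\sqrt{Q(\alpha+\gamma)}\big\}.$$

*Proof.* Each disruption removes at most one unit of sales, so $P-\beta\le V\le P$. Lemma 5 now gives $G_Q\le\beta$. This also proves the second bound when $\beta\le Q$.

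Suppose that $\beta>Q$. It suffices to consider a shuffle. By Proposition 1, Lemma 4 and $w\le2Q-1$,

$$
\begin{aligned}
\mathbb EV(\mathbf d,\mathcal{SC}_Q)&\le\Phi(\mathbf v,\mathcal{SC}_Q)+C\sqrt{Q\beta}\\
&\le\Phi(\mathbf v,\mathcal{LC}_Q)+2Q+C\sqrt{Q\beta}\\
&\le\mathbb EV(\mathbf d,\mathcal{LC}_Q)+(C+2)\sqrt{Q\beta}. \qquad\square
\end{aligned}
$$

## 5. Superiority of short chains under two-point demand

Our constructions use demands in $\{0,Q\}$. Call a product *active* if its demand is $Q$. In a $Q$-flexibility design, an active product can absorb the full capacity of all its neighbors. Sales therefore equal the number of surviving plants that have a surviving arc to an active product.

Let $k_i$ be the number of active neighbors of plant $i$. Put $N=|\{i:k_i\ge1\}|$ and $N_\ell=|\{i:k_i=\ell\}|$. Let $M$ be the largest number of plants with $k_i\ge1$ whose values $k_i$ sum to at most $\alpha$. Then

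$$V=(N-\gamma-M)^+. \tag{7}$$

Choosing plants in increasing order of $k_i$ shows that

$$M=\alpha-\Big\lceil\frac{(\alpha-N_1)^+}{2}\Big\rceil\qquad\text{if }N_1+2N_2\ge\alpha. \tag{8}$$

Under exchangeable demand, $\mathbb EN$ and $\mathbb EN_\ell$ are the same for all $Q$-flexibility designs. Their fluctuations differ, and short chains can benefit from this difference.

### 5.1. A single arc disruption

**Proposition 2.** *Let $n\ge4$, $\alpha=1$ and $\gamma=0$. Suppose that demands are i.i.d., equal to two with probability $p\in(0,1)$ and zero otherwise. Up to relabeling, $\mathcal{LC}_2$ is the unique minimizer of $E_{1,0}$ among 2-flexibility designs.*

*Proof.* A 2-flexibility design is a disjoint union of 2-long chains, say of sizes $z_1,\dots,z_h$. By (7), $V=N-1+\mathbb 1\{N_1=0\}$. Moreover, $N_1=0$ exactly when demand is constant on every component. Thus

$$E_{1,0}=n\big(1-(1-p)^2\big)-1+\prod_{k=1}^h\big(p^{z_k}+(1-p)^{z_k}\big).$$

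The product equals $p^n+(1-p)^n$ when $h=1$ and is strictly larger otherwise. □

### 5.2. Large disruption budgets

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property under Assumption 1. If $Q\ge2$ and $\alpha+\gamma\ge C_0Q$, then there exist a multiple $n$ of $Q$, with $n=\Theta(\alpha+\gamma)$, and an i.i.d. distribution $\xi$ on $\{0,Q\}^n$ such that*

$$E_{\alpha,\gamma}(\xi,\mathcal{SC}_Q^\circ)-E_{\alpha,\gamma}(\xi,\mathcal{LC}_Q)\ge c\sqrt{Q(\alpha+\gamma)} .$$

*Proof.* Activate products independently with probability $p$, and put $\pi_\ell=\Pr\{\operatorname{Bin}(Q,p)=\ell\}$.

**Step 1: choice of parameters.** In both cases below, $n=\Theta(\beta)$, and $n\ge3Q$ if $C_0$ is large. In either design, each plant shares products with fewer than $2Q$ plants. Hence $N,N_1,N_2$ have variance $O(Q\beta)$. By Chebyshev's inequality, a deviation of a fixed fraction of $\beta$ has probability $O(Q/\beta)$. All quantities involved are $O(\beta)$, so such events contribute $O(Q)$ to the expectations below.

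*Case A: $\alpha\ge3\beta/4$.* Take $p=1/Q$, so that $\pi_1\ge1/e$ and $\pi_2=\pi_1/2$. Let $n$ be the least multiple of $Q$ with $n\pi_1\ge\alpha$. Then

$$\mathbb EN_1=\alpha+O(Q),\qquad \mathbb EN\ge\tfrac32\alpha\ge\tfrac98\beta,\qquad \mathbb E(N_1+2N_2)\ge2\alpha .$$

With probability $1-O(Q/\beta)$, both $N\ge\beta$ and $N_1+2N_2\ge\alpha$ hold. Equations (7) and (8) give

$$\mathbb EV=\mathbb EN-\beta+\tfrac12\mathbb E(\mathbb EN_1-N_1)^++O(Q). \tag{9}$$

*Case B: $\alpha<3\beta/4$.* Take $p=1/(8Q)$, so that $\pi_1\ge\frac78Qp\ge\frac78(1-\pi_0)$. Let $n$ be the least multiple of $Q$ with $n(1-\pi_0)\ge\beta$. Then $\mathbb EN=\beta+O(Q)$ and $\mathbb EN_1\ge7\beta/8$.

With probability $1-O(Q/\beta)$, we have $N_1\ge\alpha$ and hence $M=\alpha$. Equation (7) gives

$$\mathbb EV=\mathbb E(N-\mathbb EN)^++O(Q). \tag{10}$$

**Step 2: comparison of variances.** Let $Z=\sum_if(k_i)$, where $f(k)=\mathbb 1\{k=1\}$ in Case A and $f(k)=\mathbb 1\{k\ge1\}$ in Case B. Write $\sigma_S^2$ and $\sigma_L^2$ for its variances in $\mathcal{SC}^\circ_Q$ and $\mathcal{LC}_Q$.

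Expand $f(k_i)$ in the orthonormal basis of products of standardized activity indicators. Let $\nu_\ell$ be the sum of the squared coefficients of degree $\ell$. By symmetry, two plants with $o$ common products have covariance $\sum_{\ell\ge1}\nu_\ell\binom o\ell/\binom Q\ell$.

In the short chain, a plant has overlap $Q$ with each of the $Q$ plants in its component. In the long chain, it has overlap $Q$ with itself, and each overlap $1,\dots,Q-1$ occurs twice. Therefore

$$
\sigma_S^2=nQ\sum_{\ell=1}^Q\nu_\ell,\qquad
\sigma_L^2=n\sum_{\ell=1}^Q\nu_\ell\Big(1+\frac{2(Q-\ell)}{\ell+1}\Big).
$$

The factor in parentheses is at most $Q$. For $\ell=2$, it lies in $[Q/2,2Q/3]$. It follows that

$$\sigma_L^2\ge\tfrac12nQ\nu_2,\qquad \sigma_S^2-\sigma_L^2\ge\tfrac13nQ\nu_2,\qquad \sigma_S^2\le\tfrac14nQ. \tag{11}$$

For $Y\sim\operatorname{Bin}(Q-2,p)$, direct computation gives

$$\nu_2=\binom Q2p^2(1-p)^2\big(\mathbb E[f(Y+2)-2f(Y+1)+f(Y)]\big)^2 .$$

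The expectation equals $-(1-p)^{Q-2}\big(2-\frac{Q-2}{Q-1}\big)$ in Case A and $-(1-p)^{Q-2}$ in Case B. In both cases,

$$\nu_2\ge\binom Q2p^2(1-p)^{2Q-2}\ge c .$$

By (11), both variances are $\Theta(nQ)$, and $\sigma_S-\sigma_L\ge c\sqrt{nQ}$.

**Step 3: normal approximation.** We use Stein's bound for dependency neighborhoods (Ross, 2011, Section 3). Let $Y_1,\dots,Y_r$ be centered, with each independent of the collection of variables outside a set of at most $D$ indices. Let $\sigma^2$ be the variance of their sum. The Wasserstein distance between $\sum_tY_t/\sigma$ and a standard normal variable is at most

$$C\Big(\frac{D^2}{\sigma^3}\sum_t\mathbb E|Y_t|^3+\frac{D^{3/2}}{\sigma^2}\Big(\sum_t\mathbb EY_t^4\Big)^{1/2}\Big).$$

Group the centered summands of $Z$ into $r=n/Q$ consecutive groups of $Q$ plants. In either design, $D\le3$, $|Y_t|\le Q$ and $\sigma^2=\Theta(rQ^2)$. The distance is thus $O(r^{-1/2})$. Since the positive part is 1-Lipschitz,

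$$\mathbb E(Z-\mathbb EZ)^+=\mathbb E(\mathbb EZ-Z)^+=\frac{\sigma}{\sqrt{2\pi}}+O(Q).$$

Substituting into (9) or (10), the advantage of the short chain is at least

$$\frac{\sigma_S-\sigma_L}{2\sqrt{2\pi}}-CQ\ge c\sqrt{Q\beta}-CQ .$$

For sufficiently large $C_0$, the second term is at most half the first. □

Taking $\alpha=0$ in Theorem 2 shows that the first comparison in Section 1 does not carry over to $E_{\alpha,\gamma}$. Taking $\alpha\ge\max\{C_0Q,(Q-1)^2\}$ shows that the second does not carry over either.

### 5.3. Small arc disruption budgets

**Proposition 3.** *With $C_0$ as in Theorem 2, we have $G_Q(\alpha,0)\ge c\alpha$ for all $Q\ge2$ and $1\le\alpha\le C_0Q$.*

*Proof.* Let $n=LQ$ for an integer $L\ge2$. Activate a uniformly random set of $t$ products, and put $s=\lfloor(tQ-\alpha)/2\rfloor$. Choose $t$ as follows.

- If $\alpha\le Q$, take $t=2$. Then $s=Q-\lceil\alpha/2\rceil\ge Q/3$.
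- If $\alpha>Q$, put $a=\max\{2,\lceil Q/2\rceil\}$, and choose $t$ so that $a\le tQ-\alpha\le a+Q-1$. Then $2\le t\le C_0+2$ and $Q/6\le s\le3Q/4$.

In both cases, $1\le s\le Q-1$ and $s(Q-s)\ge c\alpha Q$.

Let $o_{jj'}$ be the number of plants shared by products $j$ and $j'$. If at most one active pair has positive overlap, then $N_1+2N_2=tQ\ge\alpha$. In that event, (8) gives

$$\alpha-M=\sum_{\text{active pairs }\{j,j'\}}(o_{jj'}-s)^+ .$$

This identity always holds when $t=2$. Otherwise it fails with probability $O(L^{-2})$, because $t$ is bounded and each product overlaps fewer than $2Q$ others. Both sides are always $O(Q)$.

For a uniformly random pair, the mean of $(o_{jj'}-s)^+$ equals

$$\frac{(Q-1)(Q-s)}{n-1}\ \text{ in }\mathcal{SC}_Q^\circ,\qquad \frac{(Q-s-1)(Q-s)}{n-1}\ \text{ in }\mathcal{LC}_Q .$$

Since $V=N-M$ and $\mathbb EN$ is the same in both designs, the advantage of the short chain is

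$$\binom t2\frac{s(Q-s)}{n-1}+O(Q/L^2),$$

with no error term when $t=2$. If $\alpha\le Q$, take $L=2$. If $\alpha>Q$, take $L$ to be a sufficiently large absolute constant. □

Theorems 1 and 2 and Proposition 3 together cover every number of arc disruptions.

**Corollary 1.** *Under Assumption 1, uniformly over $Q\ge2$ and $\alpha\ge1$,*

$$G_Q(\alpha,0)=\Theta\big(\min\{\alpha,\sqrt{Q\alpha}\}\big).$$

**Remark 1.** There is no size-independent bound in the opposite direction. Let demands be i.i.d., equal to $(Q+1)/2$ with probability $p$ and zero otherwise. Without disruptions, $\mathcal{SC}_Q^\circ$ loses at least one unit in each component with two or more positive demands. Its expected loss is thus at least $np^2/Q$.

The long chain loses sales only in clusters of at least three positive demands linked by shared plants. Its expected loss is $O_Q(np^3)$. For a small fixed $p$, the long chain is therefore ahead by at least $c_Qn-\beta$ after disruptions, where $c_Q>0$ depends only on $Q$. □

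## 6. Conclusion

We have compared chains by their expected sales under worst-case disruptions, in balanced unit-capacity systems with exchangeable demand. The exact superiority of the long chain is lost after one arc disruption. Its largest disadvantage is nevertheless $O(\sqrt{Q(\alpha+\gamma)})$, whatever the system size, while its advantage can grow linearly with the system size.

The bound of Theorem 1 has the correct order whenever $\gamma=0$ or $\alpha+\gamma\ge C_0Q$. We have not determined the order for smaller budgets that include plant disruptions, and we have not optimized the constants. In particular, we do not know whether a short chain can win when $\alpha=0$ and $1\le\gamma\le Q$.
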